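\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathbb{S}^n}
\newcommand{\Psd}{\mathbb{S}^n_{+}}
\newcommand{\Pd}{\mathbb{S}^n_{++}}

\title{Swaps, Positive Parts and Lieb's Concavity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix Chernoff bound continues to hold when independent sampling is replaced by pipage
rounding. Harvey and Olver deduced this from a variant of Lieb's concavity theorem in which one
matrix increases while another decreases. Their proof of that variant rests on the theory of
Herglotz functions.

We give a short real-variable proof of the full theorem. The idea is to split the quadratic form in
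Lieb's argument into a positive half and a negative half, and to use one half for each of the two
matrices. Beyond calculus and the spectral theorem, the only tool is Sylvester's law of inertia.
In particular, Lieb's theorem is not assumed.
\end{abstract}

\section{Introduction}

\emph{Matrix concentration} bounds control the eigenvalues of a sum of random matrices. For
independent summands, Tropp~\cite{Tropp11} obtains such bounds from Lieb's theorem~\cite{Lieb} that
$C \mapsto \tr\exp(L+\log C)$ is concave on positive definite matrices. Independence allows that
theorem to be applied to one summand at a time.

\emph{Pipage rounding}~\cite{AS,CCPV} does not treat the summands one at a time. Each of its steps
is a swap, which raises one sampling probability and lowers another. Harvey and Olver~\cite{HO}
showed that Tropp's pessimistic estimator is concave along swaps. From this they obtained algorithms
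for spectrally-thin trees, for rounding semidefinite programs and for column subset selection.

\subsection{Motivation and Results}

All of those algorithms depend on the following theorem, the main technical result of~\cite{HO}.

\begin{theorem}[Harvey and Olver~\cite{HO}]
\label{thm:main}
Suppose that $L,C_1,C_2,K_1,K_2$ are real symmetric $n\times n$ matrices, with $C_1,C_2$ positive
definite and $K_1,K_2$ positive semidefinite. Let $J\ni 0$ be the open interval of those $z$ for
which $C_1+zK_1$ and $C_2-zK_2$ are both positive definite. Then
\[
  f(z) ~:=~ \tr\exp\big(L+\log(C_1+zK_1)+\log(C_2-zK_2)\big)
\]
is concave on $J$.
\end{theorem}

The statement in~\cite{HO} asserts concavity near $0$. This is equivalent, since any point of $J$
can be moved to the origin.

We know of two earlier arguments, both in~\cite{HO}. The first follows Epstein~\cite{Epstein} and
proves the whole theorem. It continues $f$ into the complex plane and bounds the imaginary parts of
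logarithms of non-Hermitian matrices. It quotes two lemmas of Epstein, the
Herglotz--Nevanlinna--Riesz representation and the Stieltjes inversion formula. The second follows
Lieb and stays within real matrices, but it assumes that each $C_i$ commutes with $K_i$. It uses
Carlson's inequality for the logarithmic mean, the Schur product theorem and a chain of entrywise
estimates.

In Section~\ref{sec:proof} we prove Theorem~\ref{thm:main} with no commutativity assumption and no
complex analysis. We use no theorem on operator convexity or quantum entropy. The argument makes a
single estimate: the sum of the positive eigenvalues of a symmetric matrix is a subadditive function
of the matrix.

\subsection{Techniques}

The proof draws on three existing ideas. They concern the quadratic form $q(C,K)$, defined in
Section~\ref{sec:split}, that comes from the derivative of the logarithm at $C$.
\begin{itemize}
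\item Lieb~\cite{Lieb} shows that $q$ is jointly convex and homogeneous, so that its derivative in
any direction is at most its value in that direction. A suitable choice of direction then gives his
concavity theorem; see Ruskai~\cite[\S3.3]{Ruskai} for an exposition. We use the same device and
choose the direction in the same way.

\item Frenkel~\cite{Frenkel} writes the quantum relative entropy as an integral of traces of
positive parts, which makes its convexity evident. Claim~\ref{clm:split} below is the corresponding
formula for $q$. It is essentially the formula for the $\chi^2$-divergence of Hirche and
Tomamichel~\cite{HT}.

\item Frenkel's formula has recently received elementary proofs~\cite{NoComplex,YG}. The one
in~\cite{NoComplex} counts positive eigenvalues using Sylvester's law and exchanges two integrals.
Our proof of Claim~\ref{clm:split} adapts that argument.
\end{itemize}

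Applying Lieb's device separately to the two logarithms in $f$ costs two copies of $q$, and the
second derivative of $f$ can absorb only one. Our contribution is a way around this loss. The
Frenkel-type formula splits $q$ into two halves, each of them convex and homogeneous. We show that
an increasing matrix costs only the first half, and a decreasing matrix only the second.

\section{Preliminaries}
\label{sec:prelim}

We write $\Sym \supset \Psd \supset \Pd$ for the real $n\times n$ matrices that are symmetric,
positive semidefinite and positive definite, and $\preceq$ for the semidefinite order. For
$A\in\Sym$, the \emph{positive part} $A_+$ is obtained by replacing the negative eigenvalues of $A$
with zero. Working in an eigenbasis of $A$ shows that
$\tr A_+=\max\{\tr PA : 0\preceq P\preceq I\}$. Hence
\begin{equation}
\label{eq:subadd}
  \tr\,(A+\epsilon B)_+ ~\le~ \tr A_+ + \epsilon\tr B_+
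  \qquad \forall A,B\in\Sym,\ \epsilon\ge0.
\end{equation}
Let $\nu(A)$ be the number of positive eigenvalues of $A$, with multiplicity. \emph{Sylvester's law
of inertia} says that $\nu(S^{\mathsf T}AS)=\nu(A)$ for every invertible $S$.

For $C\in\Pd$, $K\in\Sym$ and $t\ge0$, put $G_t=(C+tI)^{-1}$ and
\[
  T_C(K) := \int_0^\infty G_tKG_t\,dt,
  \qquad
  R_C(K) := 2\int_0^\infty G_tKG_tKG_t\,dt .
\]
The logarithm is smooth on $\Pd$, and we have the textbook formulas
\begin{equation}
\label{eq:dlog}
  \frac{d}{dz}\log(C+zK)\Big|_{z=0} = T_C(K),
  \qquad
  \frac{d^2}{dz^2}\log(C+zK)\Big|_{z=0} = -R_C(K).
\end{equation}
For any smooth curve $H(z)$ in $\Sym$ we also have
\begin{equation}
\label{eq:dexp}
  \frac{d}{dz}\tr e^{H(z)} ~=~ \tr e^{H(z)}H'(z).
\end{equation}
Appendix~\ref{app:deriv} recalls why these hold.

\section{Concavity of the Trace Exponential}
\label{sec:proof}

We first state an identity and an inequality, and derive Theorem~\ref{thm:main} from them. Their
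proofs are in Section~\ref{sec:two}.

\subsection{Splitting a quadratic form}
\label{sec:split}

For $C\in\Pd$ and $K\in\Sym$, define
\[
  q(C,K) := \tr K\,T_C(K) = \int_0^\infty \tr KG_tKG_t\,dt
  \qquad\text{and}\qquad
  p(C,K) := 2\int_0^\infty \tr\,(K-uC)_+\,du .
\]
The second integral is finite because $K-uC\preceq0$ for large $u$.

\begin{claim}
\label{clm:split}
For all $C\in\Pd$ and $K\in\Sym$, we have $q(C,K)=p(C,K)+p(C,-K)$.
\end{claim}

\begin{lemma}
\label{lem:onesided}
For all $C,M\in\Pd$, $K\in\Psd$ and $N\in\Sym$,
\[
  2\tr N\,T_C(K)-\tr M\,R_C(K) ~\le~ p(M,N).
\]
\end{lemma}

The case $n=1$ explains both statements. There $q(C,K)=K^2/C$ and $p(C,K)=(K_+)^2/C$, so the claim
is clear. With $x=K/C$, the lemma says that $2Nx-Mx^2\le (N_+)^2/M$ for $x\ge0$. If $x$ could have
either sign, the best bound would be $N^2/M$.

\subsection{Proof of Theorem~\ref{thm:main}}

It is enough to prove $f''(0)\le0$, since we may replace $C_1,C_2$ by $C_1+z_0K_1$, $C_2-z_0K_2$
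for any $z_0\in J$. Define
\[
  H(z)=L+\log(C_1+zK_1)+\log(C_2-zK_2),
  \qquad M=e^{H(0)},
  \qquad N=\frac{d}{dz}e^{H(z)}\Big|_{z=0}.
\]
Then $M\in\Pd$ and $N\in\Sym$. By \eqref{eq:dlog},
\[
  H'(0)=T_{C_1}(K_1)-T_{C_2}(K_2),
  \qquad
  H''(0)=-R_{C_1}(K_1)-R_{C_2}(K_2).
\]
Apply Lemma~\ref{lem:onesided} once to $C_1,M,K_1,N$ and once to $C_2,M,K_2,-N$. Adding the results
and using Claim~\ref{clm:split}, we get
\begin{equation}
\label{eq:key}
  2\tr NH'(0)+\tr MH''(0) ~\le~ p(M,N)+p(M,-N) ~=~ q(M,N).
\end{equation}
The chain rule applied to $H(z)=\log e^{H(z)}$ gives $H'(0)=T_M(N)$, so $q(M,N)=\tr NH'(0)$.
Differentiating \eqref{eq:dexp} and then using \eqref{eq:key}, we conclude that
\[
  f''(0) ~=~ \tr NH'(0)+\tr MH''(0) ~\le~ q(M,N)-\tr NH'(0) ~=~ 0 .
\]
This proves the theorem, given the claim and the lemma. \qed

\subsection{Proofs of the claim and the lemma}
\label{sec:two}

\begin{proof}[Proof of Claim~\ref{clm:split}]
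Considering one eigenvalue at a time, we see that every $A\in\Sym$ satisfies
\[
  \tr A_+=\int_0^\infty u\,\nu(A-utI)\,dt \quad (u>0)
  \qquad\text{and}\qquad
  \tr\,(A_+)^2=\int_0^\infty 2u\,\nu(A-uI)\,du .
\]
Let $A_t=G_t^{1/2}KG_t^{1/2}$. Then $G_t^{1/2}(K-uC-utI)G_t^{1/2}=A_t-uI$. Using Sylvester's law and
exchanging two integrals of a nonnegative function, we obtain
\begin{align*}
  p(C,K) ~&=~ \int_0^\infty\!\!\int_0^\infty 2u\,\nu(K-uC-utI)\,dt\,du \\
         ~&=~ \int_0^\infty\!\!\int_0^\infty 2u\,\nu(A_t-uI)\,du\,dt
         ~=~ \int_0^\infty \tr\big((A_t)_+\big)^2\,dt .
\end{align*}
Replacing $K$ by $-K$ replaces $A_t$ by $-A_t$. Therefore
\[
  p(C,K)+p(C,-K) ~=~ \int_0^\infty \tr A_t^2\,dt
  ~=~ \int_0^\infty \tr KG_tKG_t\,dt ~=~ q(C,K). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
The left-hand side is continuous in $K$, so we may assume that $K\in\Pd$. Then
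$K+\epsilon N\in\Psd$ for all small $\epsilon>0$.

By its definition, $p$ vanishes when its second argument is negative semidefinite. So
Claim~\ref{clm:split} shows that $q=p$ when the second argument is positive semidefinite. For small
$\epsilon>0$, this gives
\begin{align*}
  q(C+\epsilon M,\,K+\epsilon N)-q(C,K)
  ~&=~ p(C+\epsilon M,\,K+\epsilon N)-p(C,K) \\
  ~&\le~ \epsilon\,p(M,N).
\end{align*}
The inequality is \eqref{eq:subadd} with $A=K-uC$ and $B=N-uM$, integrated over $u$.

Divide by $\epsilon$ and let $\epsilon\downarrow0$. The derivative of $(C+\epsilon M+tI)^{-1}$ at
$\epsilon=0$ is $-G_tMG_t$. So, by the product rule and cyclicity of the trace, the difference
quotient of $q$ tends to
\[
  \int_0^\infty \big(2\tr NG_tKG_t-2\tr MG_tKG_tKG_t\big)\,dt
  ~=~ 2\tr N\,T_C(K)-\tr M\,R_C(K). \qedhere
\]
\end{proof}

\noindent\textbf{Remark.}
One might hope for a shortcut through Lieb's theorem. Let
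\[
  F(y,z)=\tr\exp\big(L+\log(C_1+yK_1)+\log(C_2+zK_2)\big),
\]
so that $f''(0)=F_{yy}+F_{zz}-2F_{yz}$ at the origin. Lieb's theorem makes the first two terms
nonpositive, and it would suffice to have $F_{yz}\ge0$. That can fail. For $C_1=C_2=I$,
$e^L=\left(\begin{smallmatrix}1&0\\0&4\end{smallmatrix}\right)$,
$K_1=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and
$K_2=\left(\begin{smallmatrix}4&-2\\-2&1\end{smallmatrix}\right)$, one finds
$F_{yz}=\tr K_2\,T_{e^L}^{-1}(K_1)=8-12/\log4<0$.

\section{Applications}

We record two consequences, which are proven in Appendix~\ref{app:apps}.

\subsection{Pessimistic estimators}

Pipage rounding uses Theorem~\ref{thm:main} in the following form. The case $\theta>0$ is due to
Harvey and Olver~\cite{HO}. The case $\theta<0$ corresponds to the lower tail, which is treated by
Brown, Laddha and Singh~\cite{BLS}.

\begin{corollary}
\label{cor:swaps}
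Fix $A_1,\dots,A_m\in\Psd$ and $\theta\in\mathbb R$. The function
\[
  g(x) ~=~ \tr\exp\Big(\sum_{i=1}^m\log\big((1-x_i)I+x_ie^{\theta A_i}\big)\Big)
\]
is concave on every segment in $[0,1]^m$ that is parallel to a difference $e_a-e_b$ of two standard
basis vectors.
\end{corollary}

\subsection{A variational form}

Tropp~\cite{Tropp12} proves Lieb's theorem by writing
$\tr e^H=\max_{M\in\Pd}\tr\,(MH-M\log M+M)$ and observing that, for $H=L+\log C$, the objective is
jointly concave in $M$ and $C$. Harvey and Olver report that they could not obtain
Theorem~\ref{thm:main} by this route. Inequality \eqref{eq:key} supplies the joint concavity that it
requires.

\begin{corollary}
\label{cor:joint}
With $H(z)$ as in the proof of Theorem~\ref{thm:main}, the function
$(M,z)\mapsto\tr\big(MH(z)-M\log M+M\big)$ is jointly concave on $\Pd\times J$.
\end{corollary}

\appendix

\section{Derivatives}
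\label{app:deriv}

Diagonalizing $C$ shows that $\log C=\int_0^\infty\big((1+t)^{-1}I-G_t\big)\,dt$. The first two
derivatives of $(C+zK+tI)^{-1}$ at $z=0$ are $-G_tKG_t$ and $2G_tKG_tKG_t$, which gives
\eqref{eq:dlog}.

Here and in the proof of Lemma~\ref{lem:onesided}, we may differentiate under the integral sign any
number of times. Indeed, every term of a differentiated integrand contains at least two factors
$G_t$, so it is $O((1+t)^{-2})$, locally uniformly in $C\in\Pd$ and $K\in\Sym$.

For \eqref{eq:dexp}, differentiate the exponential series term by term and use
$\frac{d}{dz}\tr H^k=k\tr H^{k-1}H'$.

\section{Proofs of Applications}
\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:swaps}]
We follow the deduction in~\cite{HO}. Fix $x\in[0,1]^m$ and $a\ne b$. Put $K_i=e^{\theta A_i}-I$,
$C_i=I+x_iK_i\in\Pd$ and $L=\sum_{i\ne a,b}\log C_i$. Whenever $x+z(e_a-e_b)\in[0,1]^m$, the
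matrices $C_a+zK_a$ and $C_b-zK_b$ are positive definite, and
\[
  g\big(x+z(e_a-e_b)\big) ~=~ \tr\exp\big(L+\log(C_a+zK_a)+\log(C_b-zK_b)\big).
\]
If $\theta\ge0$ then $K_a,K_b\in\Psd$, and Theorem~\ref{thm:main} applies. If $\theta<0$ then
$-K_a,-K_b\in\Psd$, and it applies after replacing $z$ by $-z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
As before, we may work at $z=0$. The gradient of $M\mapsto\tr\,(M\log M-M)$ is $\log M$, so its
Hessian is the form $q(M,\cdot)$. The second derivative of the stated function in the direction
$(N,w)$ is therefore
\[
  2w\tr NH'(0)+w^2\tr MH''(0)-q(M,N).
\]
The derivation of \eqref{eq:key} is valid for every $M\in\Pd$ and $N\in\Sym$. Using it with $N/w$ in
place of $N$ shows that this expression is nonpositive for $w\neq0$. The case $w=0$ follows by
continuity.
\end{proof}

\end{document}
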